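# A Square-Root Law Limits How Much a Market on Many Coins Can Favor Bayesians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandroni (2001) showed that, with complete markets on many coins, a Maximum Likelihood agent loses almost all his wealth to a Uniform Bayesian agent in one period. This paper asks how much one round of trade can achieve with $M$ assets whose payoffs are fixed before the data are seen. Whatever the assets and the number of coins, there are coin types for which the root mean square of the Maximum Likelihood agent's wealth is at least $M^{-1/2}$ times his initial wealth. With short sales, randomly chosen parlays attain $M^{-1/2+o(1)}$ in every equilibrium and for all coin types, provided that relative risk aversion is bounded away from zero and infinity and each coin has been observed $o(\log M)$ times. With complete markets, or without short sales, the attainable exponent is exponentially small in the number of observations.

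## 1. Introduction

A market can take wealth from a poor forecaster only through the bets that it offers him. The strength of market selection should therefore depend on the number of assets. How strong can selection be when that number is limited?

Sandroni (2001) provides a sharp setting for this question. There are $K$ coins, each biased up or down by a known amount, and each has been flipped $S$ times. A Maximum Likelihood agent treats the more likely type of each coin as certain. A Uniform Bayesian agent updates from even odds. Sandroni proves that, whatever the types, the first agent's wealth after one period tends to zero as $K$ grows. His markets are complete, so they contain $2^K$ assets, or trees. Measured against the number of trees, this selection turns out to be very slow.

I fix the number of trees, $M$, and let the number of coins and the dividends be arbitrary. There is one round of trade, the aggregate dividend is constant, and dividends depend on the coming flips but not on the past data. There are three results.

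First, every menu of $M$ trees leaves something to the Maximum Likelihood agent. If his initial share is $\alpha$, then for some coin types the root mean square of his wealth is at least $\alpha/\sqrt M$. A similar bound holds for expected wealth, with exponent $(1+\Delta)/2$ in place of $1/2$. Here $\Delta<1/4$ is an explicit number that is exponentially small in $S$.

Second, the exponent $1/2$ is attained. A parlay is a bet on the joint outcome of several coins. Suppose that short sales are allowed, relative risk aversion is bounded away from zero and infinity, and $S=o(\log M)$. Then a menu of randomly chosen parlays reduces the Maximum Likelihood agent's wealth to $M^{-1/2+o(1)}$ in every $L^p$ norm, $p<\infty$. This holds in every equilibrium and for all coin types. The menu does not depend on the bias of the coins, on preferences, or on beliefs.

Third, this rate requires both short sales and incomplete markets. If markets are complete, or if trees cannot be sold short, then for some coin types expected wealth is at least $\alpha^2M^{-2\Delta}$. To bring wealth below a given small level, such markets need a number of trees that is at least doubly exponential in $S$. With parlays, a singly exponential number suffices, and no menu does with less than exponentially many.

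Earlier work on selection with restricted trade concerns long-run survival under a given asset structure (Sandroni (2005), Blume and Easley (2006), Guerdjikova and Quiggin (2019)). Blume et al. (2018) study restrictions on trade as a protection for mistaken agents. Long (2026) measures the value of parlays to a single bettor who faces given odds. I know of no earlier result that identifies the best rate of selection over all menus of a given size.

The closest mathematical results come from communication complexity. Alon (2009) and Mande and de Wolf (2021) show that the rank needed to approximate an identity matrix entrywise within $\varepsilon$ scales essentially as $\varepsilon^{-2}$. My lower bound starts from the same comparison of trace and rank, and my construction uses sampling as in Newman (1991) and Bruck and Smolensky (1992). The bound without short sales parallels results on testing with limited communication (Ahlswede and Csiszár (1986), Hadar et al. (2019)). The latter paper also uses common randomness to reduce a correlated problem to an independent one. These results do not yield the rate above, because wealth is an average error under a correlated distribution, and because the portfolios are chosen in equilibrium by agents who all hold wrong beliefs.

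Section 2 describes the model and section 3 defines $\Delta$. Section 4 gives the lower bounds. Section 5 gives the construction and the resulting law. Sections 6 and 7 contain open questions and the conclusion. Proofs are in the appendix.

## 2. The Uncertainty

The coins are those of Sandroni (2001, section 7), with outcomes written as $\pm1$. Fix $x\in(0,1/2)$ and let $h=1/2+x$, $l=1/2-x$ and $b=2x$. Coin $k\in\{1,\dots,K\}$ has an unobserved type $\lambda_k\in\{-1,1\}$. All flips are independent, and each flip of coin $k$ has mean $b\lambda_k$.

Before trade, each coin is flipped $S\ge1$ times. The public data are $\omega=(\omega_1,\dots,\omega_K)$, with $\omega_k\in\{-1,1\}^S$. After trade, each coin is flipped once more, with outcome $r=(r_1,\dots,r_K)$. Let $P^\lambda$ be the distribution of $(\omega,r)$. Let $\bar P$ be the average of $P^\lambda$ over all $2^K$ type vectors, and let $\bar E$ be its expectation operator.

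A *forecasting rule* is a function $g:\{-1,1\}^S\to(-1,1)$. An agent with rule $g$ believes that, given $\omega$, the $r_k$ are independent with means $g(\omega_k)$. A rule is *neutral* if $g(-\omega_k)=-g(\omega_k)$. Let $z_k$ be the sum of the entries of $\omega_k$, and let

$$t_k=\frac{h^{|z_k|}-l^{|z_k|}}{h^{|z_k|}+l^{|z_k|}}.$$

With $\operatorname{sgn}0=0$, the Maximum Likelihood and Uniform Bayesian rules are

$$g^{ML}(\omega_k)=b\operatorname{sgn}z_k,\qquad g^{UB}(\omega_k)=b\,t_k\operatorname{sgn}z_k. \tag{2.1}$$

Both are neutral. The Uniform Bayesian belief is the conditional distribution of $r$ given $\omega$ under $\bar P$.

Rules are *$\delta$-separated* if any two of them differ by at least $\delta$ at some data string. Taking $|z_k|\in\{1,2\}$ shows that the two rules in (2.1) are $2bl^2$-separated for every $S$.

### 2.1. The Economy

A *menu* consists of $M$ trees with dividends $e_m(r)\ge0$ such that $\sum_m e_m(r)=1$. Let $V$ be the linear span of the dividends. It contains the constants and has dimension at most $M$.

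There are $I\ge2$ agents. Agent $i$ owns a share $\alpha_i>0$ of every tree, where $\sum_i\alpha_i=1$. He has a forecasting rule $g^i$ and a strictly increasing, concave utility function $u^i$. Let $E^i$ be his expectation over $r$, given $\omega$. Agents observe $\omega$, trade once, and consume their dividends. Thus the economy stops in period 1, the period to which Sandroni's result refers. Short sales are allowed, but wealth must be non-negative in every state.

An *equilibrium at $\omega$* consists of a linear price functional $\pi$ on $V$, with $\pi(1)=1$, and payoffs $w^i\in V$, with $\sum_iw^i=1$, such that each $w^i$ maximizes $E^iu^i(v)$ subject to

$$v\in V,\qquad v\ge0,\qquad \pi(v)\le\alpha_i.$$

Existence is standard (see Geanakoplos and Polemarchakis (1986)). An *equilibrium* selects an equilibrium at each $\omega$, in an arbitrary way. Agent $i$'s wealth is then a random variable $w^i(\omega,r)\in[0,1]$.

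In section 5 only, I also assume that each $u^i$ is twice continuously differentiable and that, for some $\gamma\ge1$,

$$\frac1\gamma\le-\frac{c\,(u^i)''(c)}{(u^i)'(c)}\le\gamma\qquad\text{for }0<c\le1. \tag{2.2}$$

This includes every utility function with constant positive relative risk aversion.

## 3. Basic Concepts

Let $w$ be the wealth of a Maximum Likelihood agent with initial share $\alpha$. He can decline to trade. So, by Jensen's inequality,

$$E^{ML}w\ge\alpha\qquad\text{at every }\omega. \tag{3.1}$$

This is the only consequence of optimization that the lower bounds use. It remains true when short sales are forbidden, and it does not depend on who the other agents are.

**Definition 1.** The *overconfidence* of Maximum Likelihood is

$$\Delta=\frac{\bar E\{(1-bt_k)\mu_k^2\}}{\bar E\{1-bt_k\}},\qquad\text{where}\quad \mu_k=\frac{b(1-t_k)}{1-bt_k}\operatorname{sgn}z_k .$$

The Bayesian forecast can be read as follows. With probability $bt_k$, the coin repeats its past majority, and otherwise it is fair. The Maximum Likelihood forecast is the same, except that in the second case the coin has mean $\mu_k$. The number $\Delta$ is the mean square of this imagined bias, conditional on the second case.

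**Lemma 1.** *For every $x$ and $S$,*

$$0<\Delta<\frac14\qquad\text{and}\qquad\Delta\le\frac{b^2}{1-b}\,(1-b^2)^{S/2}.$$

Proof: See Appendix.

For example, if $x=1/4$ and $S=20$, then $\Delta$ is about $0.001$.

## 4. Arbitrary Menus

**Proposition 1.** *For every $x$, $S$ and $K$, every menu of $M$ trees and every equilibrium, the wealth $w$ of a Maximum Likelihood agent with initial share $\alpha$ satisfies*

$$\bar E\,w^2\ge\frac{\alpha^2}{1+(M-1)\Delta}\ge\frac{\alpha^2}{M} \tag{4.1}$$

*and*

$$\bar E\,w\ge\bar E\,w^{1+\Delta}\ge\alpha^2M^{-(1+\Delta)/2}. \tag{4.2}$$

Proof: See Appendix.

Since $\bar P$ is an average, each bound also holds under $P^\lambda$ for some type vector $\lambda$. The number of coins does not appear.

The idea is that each of the $M-1$ risky directions in $V$ offers the Maximum Likelihood agent an imagined gain, and these gains add in squares. His own expectation of his wealth can therefore exceed its true root mean square by a factor of at most $\sqrt M$. By (3.1), his own expectation is at least $\alpha$.

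**Proposition 2.** *Assume either that short sales are forbidden, or that $V$ consists of all functions that are constant on the cells of some partition of $\{-1,1\}^K$. The second case includes complete markets. Then, in every equilibrium with $M$ trees, the same agent's wealth satisfies*

$$\bar E\,w\ge\alpha^2M^{-2\Delta}. \tag{4.3}$$

Proof: See Appendix.

In the example above, the exponent in (4.3) is about $0.002$, whereas the exponent in (4.2) is about $0.5005$. The next section shows that almost all of this difference is real.

## 5. Parlays

A *parlay* is a payoff of the form $\prod_{k\in A}r_k$. A *signed average* is a payoff $\frac1n\sum_{k\le n}a_kr_k$ with $|a_k|\le1$.

**Lemma 2.** *For all positive integers $n$, $d$ and $N$, there is a list of $Nd$ parlays, each on at most $d$ of the first $n$ coins, with the following property. Every product of at most $d$ signed averages is within $2\sqrt{nd/N}$, uniformly in $r$, of a linear combination of these parlays and the constant.*

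Proof: See Appendix. The list is drawn at random.

Fix $\kappa\in(0,1/2)$. For large $M$, apply lemma 2 with

$$n=\lceil M^\kappa\rceil,\qquad d=\lceil\log\log M\rceil,\qquad N=\lfloor(M-1)/d\rfloor. \tag{5.1}$$

For each parlay $\chi$ on the list, create a tree with dividend $(2+\chi)/(3M)$. Divide the rest of the aggregate dividend equally among the remaining trees. I call this the *parlay menu*. Its dividends are strictly positive, and $V$ is the span of the parlays and the constant. The menu depends only on $M$ and $\kappa$.

**Proposition 3.** *Fix $\kappa$, $x$, $\delta>0$, the number of agents, their shares, and utilities that satisfy (2.2). There is $c>0$ such that, for every $p\in[1,\infty)$ and all sufficiently large $M$, the following holds. Assume that $K\ge\lceil M^\kappa\rceil$ and $S\le c\log M$, that the agents' rules are neutral and $\delta$-separated, and that agent 1 is a Uniform Bayesian. Then, in every equilibrium of the parlay menu and for every type vector $\lambda$,*

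$$\Big\|\sum_{i\ne1}w^i\Big\|_{L^p(P^\lambda)}\le M^{-1/2+\kappa}.$$

Proof: See Appendix.

Any two agents disagree about the value of some signed average, and each is nearly certain of his own prediction. They would like to stake everything on who is right. That wager can be imitated by a polynomial of bounded degree in the average. The parlays replicate the polynomial up to a sampling error of roughly $M^{-1/2}$. Because wealth cannot be negative, each side keeps a reserve of that size.

### 5.1. The Square-Root Law

Consider an economy with one Uniform Bayesian and one Maximum Likelihood agent. Fix $x$, their shares, and utilities that satisfy (2.2). Let

$$W_p(M,S)=\inf_{K,\ \text{menus of }M\text{ trees}}\ \ \sup_{\text{equilibria},\ \lambda}\ \|w\|_{L^p(P^\lambda)}.$$

This is the lowest wealth for the Maximum Likelihood agent that $M$ trees can guarantee.

**Corollary 1.** *Let $M\to\infty$ with $S=o(\log M)$. Then*

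$$W_p(M,S)=M^{-1/2+o(1)}$$

*for every finite $p\ge5/4$. If also $S\to\infty$, the same holds for every finite $p\ge1$.*

Proof: The upper bound is proposition 3, because $\kappa$ is arbitrary. The lower bounds follow from (4.2), because $1+\Delta<5/4$, and $\Delta\to0$ as $S\to\infty$. ■

**Corollary 2.** *Fix $\varepsilon\in(0,\alpha^2)$. As $S\to\infty$, the smallest $M$ with $W_2(M,S)\le\varepsilon$ is $e^{\Theta(S)}$. If markets must be complete, or short sales are forbidden, the same guarantee requires $M\ge\exp(e^{c'S})$ for some $c'>0$.*

Proof: Proposition 3 shows that $\lceil e^{S/c}\rceil$ trees suffice for large $S$. By (4.1), it is necessary that $M-1\ge(\alpha^2/\varepsilon^2-1)/\Delta$. In the restricted markets, (4.3) requires $\log M\ge\log(\alpha^2/\varepsilon)/(2\Delta)$. Now apply lemma 1. ■

**Corollary 3.** *Fix $S$ and $\kappa<1/4$. In the economy with $K$ coins, use the parlay menu with $M=K$ trees. For every choice of equilibria and every infinite sequence of types $\lambda$, $P^\lambda$-almost surely, $w\le K^{-1/2+2\kappa}$ for all large $K$.*

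Proof: Take $p=2/\kappa$ in proposition 3. By Markov's inequality, the bound fails with probability at most $K^{-2}$. Apply the Borel–Cantelli lemma. ■

**Remark 1.** The comparison with complete markets holds the number of trees fixed. Complete markets use their trees to cover $\log_2M$ coins exhaustively. When $S$ is large, the two agents nearly agree on most coins, so few of these trees matter.

**Remark 2.** The lower bounds rely on the menu being fixed before the data are seen. If $K$ is large, a single bet designed after seeing $\omega$ can separate the two agents' beliefs almost perfectly.

## 6. Extensions

For fixed $S$, the results place the best exponent for expected wealth between $1/2$ and $(1+\Delta)/2$. I have not closed this gap. I also do not know whether the factor $M^{o(1)}$ in corollary 1 is necessary, or what the exponent is when $S$ is proportional to $\log M$.

The lower bounds concern moments of wealth after one round of trade. They do not bound its median, and they do not cover agents who trade again as the coins are revealed. It would be useful to know the rate at which rounds of trade can substitute for trees.

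## 7. Conclusion

In Sandroni's coin economy, complete markets are far more than is needed for the Uniform Bayesian agent to prevail in one period. If the data are not too long and relative risk aversion is bounded away from zero and infinity, $M$ random parlays that can be sold short reduce the root mean square of the Maximum Likelihood agent's wealth to about $M^{-1/2}$, for all coin types. No menu fixed in advance can guarantee a better exponent in one round of trade.

## 8. Appendix

I use the following known inequalities.

**(A)** (Hoeffding and Chernoff.) The average of $N$ independent variables with values in $[-1,1]$ differs from its mean by more than $\eta$ with probability at most $2e^{-N\eta^2/2}$. Hence its $2D$-th central moment is at most $C_DN^{-D}$. A sum of independent indicators with mean at least $a$ is below $a/2$ with probability at most $e^{-a/8}$.

**(B)** (Bonami (1970).) Let $f=\sum_A\hat f(A)\prod_{k\in A}r_k$, where the $r_k$ are independent fair signs. For $1\le p\le2$, $\sum_A(p-1)^{|A|}\hat f(A)^2\le\|f\|_p^2$.

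**(C)** (O'Donnell (2014), theorem 10.21.) Let the $r_k$ be independent signs that take each value with probability at least $l$. If $f$ is a polynomial of degree at most $d$ and $q\ge2$, then $\|f\|_q\le((q-1)/l)^{d/2}\|f\|_2$.

**Proof of lemma 1:** If $z_k=0$, then $\mu_k=0$. Otherwise $b\le t_k<1$, so $0<|\mu_k|\le b/(1+b)<1/2$. This gives $0<\Delta<1/4$.

Next, $(1-bt_k)\mu_k^2\le b^2(1-t_k)$ and $1-bt_k\ge1-b$. Let $P^+$ and $P^-$ be the distributions of $\omega_k$ for the two types. Then $t_k=|P^+-P^-|/(P^++P^-)$, so

$$\bar E(1-t_k)=\sum_{\omega_k}\min(P^+,P^-)\le\sum_{\omega_k}\sqrt{P^+P^-}=(1-b^2)^{S/2}.\qquad■$$

**Proof of proposition 1:** Draw $\omega$ from $\bar P$. Independently across coins, let $Y_k=\operatorname{sgn}z_k$ with probability $bt_k$, and let $Y_k=0$ otherwise. Let $J=\{k:Y_k=0\}$. For $k\notin J$, set $r_k=Y_k$. For $k\in J$, consider two ways to draw the $r_k$, independently given $(\omega,Y)$:

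- If $r_k$ is fair, its mean given $\omega$ is $bt_k\operatorname{sgn}z_k$. So $(\omega,r)$ has distribution $\bar P$.
- If $r_k$ has mean $\mu_k$, its mean given $\omega$ is $bt_k\operatorname{sgn}z_k+(1-bt_k)\mu_k=b\operatorname{sgn}z_k$. So $r$ follows the Maximum Likelihood belief.

Fix $Y$, and regard each payoff $f$ as a function of $(r_k)_{k\in J}$. Take norms and Fourier coefficients under fair signs. The expectation of $f$ under the second drawing is

$$(Tf)(\omega)=\sum_{A\subseteq J}\hat f(A)\prod_{k\in A}\mu_k .$$

Let $E$ denote expectation over $(\omega,Y)$. Given $Y$, the variables $\mu_k$, $k\in J$, are independent. They have mean zero, because $\mu_k$ is odd in $\omega_k$ and $t_k$ is even. They have second moment $\Delta$ by definition 1. Therefore, with $p=1+\Delta$, inequality (B) gives

$$\|f\|_*^2:=E\{(Tf)^2\mid Y\}=\sum_{A\subseteq J}\Delta^{|A|}\hat f(A)^2\le\|f\|_p^2. \tag{8.1}$$

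Write $w_\omega=w(\omega,\cdot)$ and $G=(Tw_\omega)(\omega)$. Then $0\le G\le1$, and (3.1) gives

$$EG\ge\alpha. \tag{8.2}$$

Also, by the first drawing, $E\|w_\omega\|_q^q=\bar Ew^q$ for every $q\ge1$. Each $w_\omega$ lies in the space $V_Y$ of restrictions of payoffs in $V$. This space has dimension at most $M$ and, given $Y$, does not depend on $\omega$.

To prove (4.1), choose a basis $f_1=1,f_2,\dots$ of $V_Y$ that is orthonormal for $\|\cdot\|_2$. Let $R^2=\sum_m(Tf_m)^2$. For $m\ge2$ we have $\hat f_m(\emptyset)=0$, so $\|f_m\|_*^2\le\Delta$. Thus $ER^2\le1+(M-1)\Delta$. Expanding $w_\omega$ in this basis and applying Cauchy–Schwarz gives $G\le R\|w_\omega\|_2$. A second application, with (8.2), gives $\alpha^2\le ER^2\cdot\bar Ew^2$. This is (4.1).

To prove (4.2), choose instead a basis that is orthonormal for the Euclidean norm $\|\cdot\|_*$, and define $R$ in the same way. Now $ER^2\le M$, and

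$$G\le R\|w_\omega\|_*\le R\|w_\omega\|_p.$$

Let $\zeta=2p/(2+p)$, so that $\zeta\le1$ and $\zeta/2+\zeta/p=1$. By Hölder's inequality,

$$\alpha\le EG\le EG^\zeta\le M^{\zeta/2}\,(\bar Ew^p)^{\zeta/p}.$$

Hence $\bar Ew^p\ge\alpha^{1+p/2}M^{-p/2}\ge\alpha^2M^{-p/2}$. Finally, $w\ge w^p$ because $w\le1$. ■

**Proof of proposition 2:** Without short sales, $w=\sum_m\beta_m(\omega)e_m(r)$ with $0\le\beta_m\le1$. In the partition case the same is true if the $e_m$ are replaced by the indicators of the cells, of which there are at most $M$.

Keep the notation of the last proof. Let $\bar\beta_m=E\{\beta_m\mid Y\}$ and $\bar e_m=\|e_m\|_1$, so that $\sum_m\bar e_m=1$. Under the first drawing, $\omega$ and $r$ are independent given $Y$. Hence $\bar Ew=E\sum_m\bar\beta_m\bar e_m$. Since $\beta_m^2\le\beta_m$ and $e_m^p\le e_m$, Cauchy–Schwarz and (8.1) give

$$E\{G\mid Y\}\le\sum_m\bar\beta_m^{1/2}\bar e_m^{1/p}\le\Big(\sum_m\bar\beta_m\bar e_m\Big)^{1/2}\Big(\sum_m\bar e_m^{2/p-1}\Big)^{1/2}.$$

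By concavity, the last sum is at most $M^{2-2/p}\le M^{2\Delta}$. Taking expectations and using (8.2) gives $\alpha^2\le M^{2\Delta}\bar Ew$. ■

**Proof of lemma 2:** Let $\eta=2\sqrt{nd/N}$. Draw indices $k(\nu,s)$, for $\nu\le N$ and $s\le d$, independently and uniformly from $\{1,\dots,n\}$. For functions $\xi_1,\dots,\xi_d:\{1,\dots,n\}\to[-1,1]$, consider the inequality

$$\Big|\frac1N\sum_{\nu=1}^N\prod_{s=1}^d\xi_s(k(\nu,s))-\prod_{s=1}^d\Big(\frac1n\sum_{k=1}^n\xi_s(k)\Big)\Big|\le\eta. \tag{8.3}$$

By (A), it fails for a given choice of functions with probability at most $2e^{-2nd}$. There are $2^{nd}$ choices with values in $\{-1,1\}$, and $2^{nd}\cdot2e^{-2nd}<1$. So some draw satisfies (8.3) for all of them. The expression inside the absolute value is linear in each $\xi_s$. Hence this draw satisfies (8.3) for all functions with values in $[-1,1]$.

List the parlays $\chi_{\nu,L}=\prod_{s\le L}r_{k(\nu,s)}$, for $\nu\le N$ and $1\le L\le d$. Consider a product of $L$ signed averages with coefficients $a_{s,k}$. For each $r$, apply (8.3) with $\xi_s(k)=a_{s,k}r_k$ for $s\le L$ and $\xi_s=1$ for $s>L$. The product is within $\eta$ of

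$$\frac1N\sum_\nu\Big(\prod_{s\le L}a_{s,k(\nu,s)}\Big)\chi_{\nu,L}(r).\qquad■$$

The next lemma uses the familiar device of amplification by majority vote.

**Lemma 3.** *Given $\delta>0$ and a positive integer $D$, there is $C$ with the following property. If $a_0,a_1\in[-1,1]$ and $a_1-a_0\ge\delta$, there is a polynomial $\Phi:[-1,1]\to[0,1]$, with degree and coefficients bounded by $C$, such that on $[-1,1]$*

$$\Phi(z)\le C(z-a_0)^{2D}\qquad\text{and}\qquad1-\Phi(z)\le C(z-a_1)^{2D}.$$

**Proof:** Take the function that is $0$ up to $a_0$, is $1$ from $a_1$ on, and is linear in between. It is $1/\delta$-Lipschitz. So a Bernstein polynomial $B$, of a degree that depends only on $\delta$, approximates it within $1/10$ and takes values in $[0,1]$. Let

$$Q=\frac{B-B(a_0)}{B(a_1)-B(a_0)},\qquad y=1-(1-Q^2)^2.$$

Then $Q(a_0)=0$, $Q(a_1)=1$ and $|Q|\le5/4$, so $0\le y\le1$. The coefficients of $Q$ are bounded in terms of $\delta$. Hence $y\le2Q^2\le C'(z-a_0)^2$ and $1-y\le C'(z-a_1)^2$, where $C'$ depends only on $\delta$.

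Let $\Phi$ be the probability of at least $D$ successes in $2D-1$ independent trials with success probability $y$. Then $\Phi\le(4y)^D$ and $1-\Phi\le(4(1-y))^D$. ■

**Proof of proposition 3:** Below, $C$ denotes positive constants that depend only on the quantities fixed in the first sentence of the proposition, and $M$ is large. Let

$$\varepsilon=M^{-1/2+3\kappa/4}.$$

Choose an integer $D$ with $\kappa D/2\ge\gamma+2$. Let $d_0\ge1$ be $I$ times the degree bound in lemma 3. Let $c=\kappa/(8d_0\log(1/l))$, so that $S\le c\log M$ implies

$$l^{-Sd_0}\le M^{\kappa/8}. \tag{8.4}$$

*Step 1. An ideal wager.* For $i<j$, let $A_{ij}$ be the set of $k\le n$ with $|g^i(\omega_k)-g^j(\omega_k)|\ge\delta$. Call $\omega$ *good* if $|A_{ij}|\ge nl^S/2$ for all $i<j$. By (8.4), this implies $|A_{ij}|\ge M^{\kappa/2}$. Every data string has probability at least $l^S$. So, by separation and (A),

$$\bar P(\omega\text{ is not good})\le I^2\exp(-M^{\kappa/2}). \tag{8.5}$$

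Fix a good $\omega$ until step 5. For $i<j$, define

$$Z_{ij}=\frac1{|A_{ij}|}\sum_{k\in A_{ij}}\operatorname{sgn}\big(g^i(\omega_k)-g^j(\omega_k)\big)\,r_k.$$

Then $E^iZ_{ij}-E^jZ_{ij}\ge\delta$. Take $\Phi$ from lemma 3 with $a_0=E^jZ_{ij}$ and $a_1=E^iZ_{ij}$. Set

$$\Phi_{ij}=\Phi(Z_{ij}),\qquad\Phi_{ji}=1-\Phi_{ij},\qquad\varphi^i=\prod_{j\ne i}\Phi_{ij}.$$

For each $r$, $\varphi^i$ is the probability that $i$ wins all his games in a tournament where, independently across pairs, $i$ beats $j$ with probability $\Phi_{ij}$. Hence $\varphi^i\ge0$ and $\sum_i\varphi^i\le1$. By lemma 3 and (A),

$$E^i(1-\varphi^i)\le\sum_{j\ne i}E^i(1-\Phi_{ij})\le CM^{-\kappa D/2}\le CM^{-\gamma-2}. \tag{8.6}$$

*Step 2. Replication.* Each $\varphi^i$ is a polynomial in the variables $Z$, with degree at most $d_0\le d$ and bounded coefficients. Each $Z_{ij}$ is a signed average multiplied by $n/|A_{ij}|\le2l^{-S}$. By lemma 2, (5.1) and (8.4), there is $\psi^i\in V$ with

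$$|\psi^i-\varphi^i|\le CM^{\kappa/8}\sqrt{nd/N}\le\varepsilon$$

in every state. Let $v^i=(\psi^i+2\varepsilon)/(1+3I\varepsilon)$. Then $v^i\in V$, $\sum_iv^i\le1$, and

$$v^i\ge\frac{\varphi^i+\varepsilon}{1+3I\varepsilon}\ge\frac\varepsilon2.$$

Where $\varphi^i\ge1-\varepsilon$, we have $u^i(1)-u^i(v^i)\le C\varepsilon$. By (8.6), agent $i$ gives the other states probability at most $CM^{-\gamma-2}/\varepsilon$. In those states, (2.2) gives $u^i(1)-u^i(v^i)\le(u^i)'(\varepsilon/2)\le C\varepsilon^{-\gamma}$. Since $\varepsilon\ge1/M$,

$$E^i\{u^i(1)-u^i(v^i)\}\le C\varepsilon\qquad\text{for every }i. \tag{8.7}$$

*Step 3. One equilibrium.* Consider any equilibrium at $\omega$. By (2.2), marginal utility tends to infinity at zero. So $w^i>0$ in every state, since otherwise a small move toward the constant payoff $\alpha_i$ would be an improvement. The budget constraints bind, and the first-order conditions are

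$$E^i\{(u^i)'(w^i)f\}=y_i\,\pi(f)\qquad\text{for all }f\in V,$$

where $y_i=E^i(u^i)'(w^i)\ge(u^i)'(1)$. In particular, $\pi$ is a positive functional. By concavity,

$$u^i(\alpha_i/2)\le E^iu^i(w^i)-y_i\alpha_i/2\le u^i(1)-y_i\alpha_i/2,$$

so $y_i\le C$. Thus the weights $\theta_i=1/y_i$ lie in $[1/C,C]$.

Let $f^1,\dots,f^I\in V$ be strictly positive with $\sum_if^i\le1$. Expand each $u^i$ around $w^i$. After weighting by $\theta_i$, the linear terms sum to $\pi(\sum_if^i-1)\le0$. By (2.2), $-(u^1)''\ge(u^1)'(1)/\gamma$ on $(0,1]$. Therefore

$$\sum_i\theta_iE^i\{u^i(w^i)-u^i(f^i)\}\ge\frac1C\,E^1(w^1-f^1)^2\ge0. \tag{8.8}$$

Take $f^i=v^i$. By (8.7), $\sum_i\theta_iE^i\{u^i(1)-u^i(w^i)\}\le C\varepsilon$. All terms are non-negative, and $u^1(1)-u^1(w^1)\ge(u^1)'(1)(1-w^1)$. Hence $E^1(1-w^1)\le C\varepsilon$.

In the rest of this step and in step 4, norms are taken under agent 1's belief given $\omega$. This is a product measure to which (C) applies, and every $f\in V$ has degree at most $d$. Combining (C) with Hölder's inequality $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$ gives $\|f\|_2\le(3/l)^d\|f\|_1$. Fix $q=\max(p,32I/\kappa)$. Since $d=\lceil\log\log M\rceil$, another application of (C) gives

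$$\|1-w^1\|_q\le M^{o(1)}\varepsilon. \tag{8.9}$$

*Step 4. All equilibria at once.* Let $w^*(\omega,r)$ be the supremum of $1-w^1(r)$ over all equilibria at $\omega$.

Expand $f\in V$ in the orthonormal basis formed by products of the standardized $r_k$. At most $2^dM$ basis functions appear, and each is bounded by $l^{-d/2}$. So

$$\max_r|f(r)|\le(2^dMl^{-d})^{1/2}\|f\|_2\le M\|f\|_2. \tag{8.10}$$

Let $w$ and $\tilde w$ be equilibria at $\omega$, with weights $\theta$ and $\tilde\theta$. Apply (8.8) to each with the other as the comparison, and add. Equilibrium expected utilities lie in $[u^i(\alpha_i),u^i(1)]$, so

$$\|w^1-\tilde w^1\|_2^2\le C\sum_i(\theta_i-\tilde\theta_i)\,E^i\{u^i(w^i)-u^i(\tilde w^i)\}\le C\max_i|\theta_i-\tilde\theta_i|. \tag{8.11}$$

Cover the range of the weights by at most $CM^{4I}$ cubes of side $M^{-4}$. Choose one equilibrium for each cube that contains the weights of some equilibrium. By (8.10) and (8.11), in every equilibrium $w^1$ is uniformly within $C/M$ of its value in a chosen one. Bound the maximum of the $q$-th powers over the chosen equilibria by their sum, and use (8.9):

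$$\|w^*(\omega,\cdot)\|_q\le(CM^{4I})^{1/q}M^{o(1)}\varepsilon+C/M\le M^{-1/2+7\kappa/8+o(1)}. \tag{8.12}$$

*Step 5. All coin types.* The bound (8.12) is uniform over good $\omega$, and $w^*\le1$ always. Agent 1's belief is the conditional distribution under $\bar P$. So (8.5) and (8.12) give

$$\|w^*\|_{L^q(\bar P)}\le M^{-1/2+\kappa}.$$

To pass from $\bar P$ to $P^\lambda$, I use neutrality, as Sandroni (2001) does in his proposition 4. For $\sigma\in\{-1,1\}^K$, let $(\sigma\omega,\sigma r)$ be obtained by multiplying all flips of coin $k$ by $\sigma_k$. This changes each parlay by at most a sign, so it preserves $V$. It preserves the endowments. By neutrality, it carries each agent's belief at $\omega$ to his belief at $\sigma\omega$. It therefore maps the equilibria at $\omega$ onto those at $\sigma\omega$, and

$$w^*(\sigma\omega,\sigma r)=w^*(\omega,r).$$

The same transformation carries $P^\lambda$ to $P^{\sigma\lambda}$. Hence $w^*$ has the same distribution under every $P^\lambda$, and so also under $\bar P$. Since $\sum_{i\ne1}w^i\le w^*$ and $p\le q$, the proposition follows. ■
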